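\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\ut}{\underline{\theta}}
\newcommand{\uth}{\underline{\widehat{\theta}}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Screening at Two Nodes: A Short Proof of the Interaction Screening
Guarantees for Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vuffray, Misra, Lokhov and Chertkov proved that their Regularized Interaction
Screening Estimator learns the couplings and the graph of a bounded-degree
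Ising model from logarithmically many samples. We give a short, self-contained
proof of this result, for the same estimator and the same penalty. It consists
of one Chernoff bound and one tangent-line inequality for the exponential.
Restricted strong convexity and the covariance matrix play no role: the error
on a coupling is controlled by using the screening property at both of its
endpoints. The proof also lowers the polynomial factor in the sample complexity
from $\max(d^{4},d^{3}\alpha^{-2})$ to $d^{2}\max(1,\alpha^{-2})$, where $d$ is
the maximum degree and $\alpha$ is the smallest coupling intensity.
\end{abstract}

\section{Introduction}

An Ising model is a distribution of binary variables that interact in pairs
along the edges of a graph. The graph records which variables depend on each
other directly, and finding it from independent observations is a basic problem
of statistics and statistical physics.

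Chow and Liu \cite{CL} solved the problem for trees. For graphs with cycles,
Ravikumar, Wainwright and Lafferty \cite{RWL} showed that penalized logistic
regression succeeds under an incoherence assumption. Bresler \cite{Bresler}
gave a fast algorithm that needs no such assumption, but its sample bound is
doubly exponential in the degree. The lower bound of Santhanam and Wainwright
\cite{SW} is only singly exponential.

Vuffray, Misra, Lokhov and Chertkov \cite{VMLC} attained a single exponential
with a convex program, the Regularized Interaction Screening Estimator (RISE).
Their proof verifies the two hypotheses of a general theorem on M-estimators
\cite{NRWY}: a small gradient and restricted strong convexity. The second takes
most of the work. It requires a bound on a Taylor remainder, concentration of
the empirical covariance matrix, and an eigenvalue bound adapted from
\cite{Montanari}. The same scheme is followed in \cite{LVMC} and, for phase
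variables, in \cite{PC}.

Another line of work starts from a known bound on the $\ell_{1}$-norm of the
couplings at each node. It includes the multiplicative-weights algorithm of
Klivans and Meka \cite{KM}, constrained logistic regression \cite{WSD}, and
constrained interaction screening \cite{VML,JSVLM}. These analyses cover more
general models, but they do not yield the theorems of \cite{VMLC}. The
algorithms take the $\ell_{1}$-bound as an input, and the sample bounds for
accuracy $\alpha$ grow as $\alpha^{-4}$ instead of $\alpha^{-2}$. For RISE
itself we know of no earlier proof that avoids restricted strong convexity.

In this paper we show that a small gradient is enough, provided it is small
\emph{at every node}. Suppose that the largest error of the estimate at node
$u$ occurs on the pair $(u,i)$. We bound each exponential in the objective of
$u$ from below by a tangent line. The points of tangency are chosen so that the
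resulting linear function consists of the gradient at $u$, the gradient at $i$,
and a positive multiple of the largest error. Comparing it with the penalty
gives the theorem.

Several ingredients are borrowed. The moment identities for the gradient come
from \cite{VMLC} and are reproved here. The estimate of the penalty is standard
for the Lasso \cite{BRT}, and the tangent-line bound is a form of the
Fenchel--Young inequality. Isolating the largest coordinate of the error is
familiar from \cite{KM,WSD,VML}. Testing against a variable that is nearly
orthogonal to all covariates but one is the idea of Zhang and Zhang's
low-dimensional projections \cite{ZZ}, and invertibility conditions for general
$\ell_{1}$-penalized convex losses are studied in \cite{HZ}. What we add is the
observation that screening at the second node supplies such a test variable,
and that placing it in the point of tangency replaces the whole curvature
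analysis.

Section~\ref{sec:main} defines the estimator and states the two theorems.
Section~\ref{sec:analysis} proves them without using any result of the papers
above. Section~\ref{sec:conclusion} compares the argument with the original
one.

\section{Main Results}\label{sec:main}

Let $G=(V,E)$ be a graph on $V=\{1,\dots,p\}$ with at least one edge. Each edge
carries a real coupling $\theta_{ij}^{*}=\theta_{ji}^{*}\neq0$, and we put
$\theta_{ij}^{*}=0$ for all other pairs. As in \cite{VMLC}, the Ising model is
the distribution
\begin{equation}
\mu(\us)=\frac{1}{Z}\exp\Big(\sum_{(i,j)\in E}\theta_{ij}^{*}\sigma_{i}\sigma_{j}\Big),
\qquad \us\in\{-1,+1\}^{p},
\end{equation}
where each edge is counted once and $Z$ normalizes $\mu$. We write $d\geq1$ for
the maximum degree, and $\alpha$ and $\beta$ for the smallest and the largest
value of $|\theta_{ij}^{*}|$ over the edges.

\subsection{Structure-Learning of Ising Models}

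The data are independent draws $\us^{(1)},\dots,\us^{(n)}$ from $\mu$. Angle
brackets denote the \emph{empirical} average,
\begin{equation}
\av{f}=\frac{1}{n}\sum_{k=1}^{n}f\big(\us^{(k)}\big),
\end{equation}
while $\mathbb{E}$ denotes expectation under $\mu$. The task is to estimate the
vectors $\ut_{u}^{*}=(\theta_{uj}^{*})_{j\neq u}$ and to determine $E$, with
failure probability at most $\epsilon$. For the recovery of $E$, a logarithmic
dependence of $n$ on $p$, an exponential dependence on $\beta d$, and a factor
$\alpha^{-2}$ for small $\alpha$ are each necessary \cite{SW}.

\subsection{Regularized Interaction Screening Estimator}

The objective introduced in \cite{VMLC} for a node $u$ is
\begin{equation}
\mathcal{S}_{u}(\ut_{u})=\Big\langle\exp\Big(-\sum_{j\neq u}\theta_{uj}\sigma_{u}\sigma_{j}\Big)\Big\rangle,
\end{equation}
and RISE with penalty $\lambda>0$ returns
\begin{equation}
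\uth_{u}\in\argmin_{\ut_{u}\in\mathbb{R}^{p-1}}\
\mathcal{S}_{u}(\ut_{u})+\lambda\norm{\ut_{u}}_{1}.\label{eq:rise}
\end{equation}
A minimizer exists because $\mathcal{S}_{u}$ is continuous and positive. If
there are several, our statements apply to all of them.

\begin{thm}[Error of RISE]\label{th:error}
Let $\epsilon\in(0,1)$ and $\lambda=4\sqrt{\ln(3p/\epsilon)/n}$, and suppose
that
\begin{equation}
n\geq2^{14}d^{2}e^{6\beta d}\ln\frac{3p}{\epsilon}.\label{eq:samples}
\end{equation}
With probability at least $1-\epsilon$, the following bounds hold for all
$u\in V$ simultaneously:
\begin{align}
\norm{\uth_{u}-\ut_{u}^{*}}_{2}&\leq2^{6}d^{3/2}e^{3\beta d}\sqrt{\frac{\ln(3p/\epsilon)}{n}},\label{eq:l2}\\
\norm{\uth_{u}-\ut_{u}^{*}}_{\infty}&\leq2^{5}d\,e^{3\beta d}\sqrt{\frac{\ln(3p/\epsilon)}{n}}.\label{eq:linf}
\end{align}
\end{thm}

This contains Theorem~1 of \cite{VMLC}. That theorem uses the same $\lambda$,
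treats one node, has $2^{8}\sqrt{d}(d+1)$ in place of $2^{6}d^{3/2}$ in
\eqref{eq:l2}, and assumes
$n\geq2^{14}d^{2}(d+1)^{2}e^{6\beta d}\ln(3p^{2}/\epsilon)$.

The graph is estimated by thresholding:\footnote{The displayed definition in
\cite{VMLC} omits the absolute value. The text there thresholds absolute
values, as one must in order to detect negative couplings.}
\begin{equation}
\widehat{E}=\big\{(i,j):\ i\neq j,\ |\widehat{\theta}_{ij}+\widehat{\theta}_{ji}|\geq\alpha\big\}.
\end{equation}

\begin{thm}[Recovery of the Graph]\label{th:structure}
Let $\epsilon\in(0,1)$ and $\lambda=4\sqrt{\ln(3p/\epsilon)/n}$. Then
$\mathbb{P}[\widehat{E}=E]\geq1-\epsilon$ as soon as
\begin{equation}
n\geq2^{14}\max(1,\alpha^{-2})\,d^{2}e^{6\beta d}\ln\frac{3p}{\epsilon}.\label{eq:samples2}
\end{equation}
\end{thm}

Theorem~2 of \cite{VMLC} asserts recovery with probability at least
$1-\epsilon_{2}$ for $\lambda=4\sqrt{\ln(3p^{2}/\epsilon_{2})/n}$ and
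$n\geq2^{18}\max(d/16,\alpha^{-2})\,d(d+1)^{2}e^{6\beta d}\ln(3p^{3}/\epsilon_{2})$.
It follows from Theorem~\ref{th:structure} with $\epsilon=\epsilon_{2}/p$.

\section{Analysis}\label{sec:analysis}

To each node $i$ we attach its screening weight
\begin{equation}
w_{i}(\us)=\exp\Big(-\sum_{j\neq i}\theta_{ij}^{*}\sigma_{i}\sigma_{j}\Big),
\qquad e^{-\beta d}\leq w_{i}\leq e^{\beta d}.\label{eq:weight}
\end{equation}
The partial derivatives of $\mathcal{S}_{i}$ at $\ut_{i}^{*}$ are the numbers
$-\av{w_{i}\sigma_{i}\sigma_{j}}$, $j\neq i$. All we need from the samples is
that these are small.

\begin{condition}\label{cond}
For all distinct $i,j\in V$ we have
$|\av{w_{i}\sigma_{i}\sigma_{j}}|\leq\frac{3}{4}\lambda$.
\end{condition}

\begin{prop}\label{prop}
Suppose that Condition~\ref{cond} holds and that
$32\,d\,e^{3\beta d}\lambda\leq1$. Then for every node $u$ the error
$\Delta=\uth_{u}-\ut_{u}^{*}$ satisfies
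\begin{equation}
2d\norm{\Delta}_{\infty}+\tfrac{1}{8}\norm{\Delta}_{1}\leq16\,d^{2}e^{3\beta d}\lambda.\label{eq:key}
\end{equation}
\end{prop}

We first verify the condition and then prove the proposition, which is
deterministic.

\subsection{Gradient Concentration}

\begin{lem}\label{lem}
Let $\epsilon\in(0,1)$, $\lambda=4\sqrt{\ln(3p/\epsilon)/n}$ and
$n\geq e^{2\beta d}\ln(3p/\epsilon)$. Then Condition~\ref{cond} holds with
probability at least $1-\epsilon$.
\end{lem}

\begin{proof}
Fix $i\neq j$ and a sign, and let $X=\pm w_{i}\sigma_{i}\sigma_{j}$. The
product $\mu(\us)w_{i}(\us)$ does not depend on $\sigma_{i}$, so summing over
$\sigma_{i}$ gives $\mathbb{E}X=0$. The product $\mu(\us)w_{i}(\us)^{2}$ is the
probability of the configuration $\us$ with spin $i$ reversed, so
$\mathbb{E}X^{2}=1$. Also $|\lambda X/4|\leq1$, by \eqref{eq:weight} and the
assumption on $n$. Since $e^{x}\leq1+x+x^{2}$ for $|x|\leq1$, we get
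$\mathbb{E}e^{\lambda X/4}\leq1+\lambda^{2}/16\leq e^{\lambda^{2}/16}$.
Markov's inequality for $e^{n\lambda\av{X}/4}$ now gives
\begin{equation}
\mathbb{P}\big[\av{X}>\tfrac{3}{4}\lambda\big]
\leq e^{n\lambda^{2}/16-3n\lambda^{2}/16}
=\Big(\frac{\epsilon}{3p}\Big)^{2}.
\end{equation}
There are fewer than $2p^{2}$ choices of $i$, $j$ and the sign, and the union
bound finishes the proof.
\end{proof}

\subsection{Screening at the Second Node}

For real $z$ and $s\leq1$, two applications of $e^{x}\geq1+x$ give
$e^{-z}\geq(1-s)e^{s-z}\geq(1-s)(1+s-z)$, that is,
\begin{equation}
e^{-z}-1\geq-z+sz-s^{2}.\label{eq:tangent}
\end{equation}
We apply this to each sample, with a value of $s$ that trades the weight of
node $u$ for the weight of the node where the error is largest.

\begin{proof}[Proof of Proposition~\ref{prop}]
Put $z=\sum_{j\neq u}\Delta_{j}\sigma_{u}\sigma_{j}$. Then
$\mathcal{S}_{u}(\uth_{u})=\av{w_{u}e^{-z}}$ and
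$\mathcal{S}_{u}(\ut_{u}^{*})=\av{w_{u}}$. Comparing $\uth_{u}$ with
$\ut_{u}^{*}$ in \eqref{eq:rise} yields
\begin{equation}
\av{w_{u}(e^{-z}-1)}
\leq\lambda\big(\norm{\ut_{u}^{*}}_{1}-\norm{\ut_{u}^{*}+\Delta}_{1}\big)
\leq2d\lambda\norm{\Delta}_{\infty}-\lambda\norm{\Delta}_{1}.\label{eq:upper}
\end{equation}
The last step holds because $|\theta_{uj}^{*}|-|\theta_{uj}^{*}+\Delta_{j}|$ is
at most $|\Delta_{j}|$ for the at most $d$ neighbors $j$ of $u$, and equals
$-|\Delta_{j}|$ for all other $j$.

Choose $i\neq u$ with $|\Delta_{i}|=\norm{\Delta}_{\infty}$, and define a
number $t$ and a function $s$ of the spins by
\begin{equation}
t=\frac{4d\lambda}{\av{w_{i}}},\qquad
s=t\,\sign(\Delta_{i})\,\sigma_{u}\sigma_{i}\,\frac{w_{i}}{w_{u}}.
\end{equation}
By \eqref{eq:weight} and the assumption on $\lambda$, we have
$t\leq4d\lambda e^{\beta d}\leq\frac{1}{8}e^{-2\beta d}$. Hence
$|s|\leq\frac{1}{8}$, and \eqref{eq:tangent} applies to every sample. Multiply
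it by $w_{u}$ and average. By Condition~\ref{cond} at node $u$,
Condition~\ref{cond} at node $i$, and \eqref{eq:weight}, respectively, the
three terms on the right satisfy
\begin{align}
\av{w_{u}z}&=\sum_{j\neq u}\Delta_{j}\av{w_{u}\sigma_{u}\sigma_{j}}
\leq\tfrac{3}{4}\lambda\norm{\Delta}_{1},\\
\av{w_{u}sz}&=t\av{w_{i}}|\Delta_{i}|
+t\sign(\Delta_{i})\sum_{j\neq u,i}\Delta_{j}\av{w_{i}\sigma_{i}\sigma_{j}}
\geq4d\lambda\norm{\Delta}_{\infty}-\tfrac{1}{8}\lambda\norm{\Delta}_{1},\label{eq:second}\\
\av{w_{u}s^{2}}&=t^{2}\av{w_{i}^{2}/w_{u}}
\leq t^{2}e^{2\beta d}\av{w_{i}}
=4d\lambda\,t\,e^{2\beta d}
\leq16\,d^{2}e^{3\beta d}\lambda^{2}.
\end{align}
Therefore
\begin{equation}
\av{w_{u}(e^{-z}-1)}
\geq4d\lambda\norm{\Delta}_{\infty}-\tfrac{7}{8}\lambda\norm{\Delta}_{1}
-16\,d^{2}e^{3\beta d}\lambda^{2}.
\end{equation}
Combining this with \eqref{eq:upper} and dividing by $\lambda$ gives
\eqref{eq:key}.
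\end{proof}

\subsection{Proof of the Main Theorems}

\begin{proof}[Proof of Theorem~\ref{th:error} (Error of RISE)]
Assumption \eqref{eq:samples} is equivalent to
$32\,d\,e^{3\beta d}\lambda\leq1$, and it implies the hypothesis of
Lemma~\ref{lem}. So with probability at least $1-\epsilon$, inequality
\eqref{eq:key} holds at every node. Dropping its $\ell_{1}$ term gives
$\norm{\Delta}_{\infty}\leq8d\,e^{3\beta d}\lambda$, which is \eqref{eq:linf}.
The inequality of arithmetic and geometric means gives
\begin{equation}
\sqrt{d}\,\norm{\Delta}_{2}
\leq\sqrt{d\norm{\Delta}_{\infty}\norm{\Delta}_{1}}
\leq2d\norm{\Delta}_{\infty}+\tfrac{1}{8}\norm{\Delta}_{1}
\leq16\,d^{2}e^{3\beta d}\lambda,
\end{equation}
which is \eqref{eq:l2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:structure} (Recovery of the Graph)]
Under \eqref{eq:samples2}, Theorem~\ref{th:error} applies and the right side of
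\eqref{eq:linf} is at most $\alpha/4$. On the event of that theorem,
$|\widehat{\theta}_{ij}+\widehat{\theta}_{ji}|$ is at least $3\alpha/2$ for
edges and at most $\alpha/2$ for all other pairs. Thus $\widehat{E}=E$.
\end{proof}

\section{Conclusions and Path Forward}\label{sec:conclusion}

The guarantees for RISE follow from gradient concentration alone.
Lemma~\ref{lem} corresponds to Lemmas~1--4 of \cite{VMLC}. The proof of
Proposition~\ref{prop} replaces the rest of that analysis: the bound on the
Taylor remainder (Lemma~5), the concentration of the covariance matrix
(Lemma~6), the eigenvalue bound through a greedy independent set (Lemma~7),
restricted strong convexity (Lemma~8), and the theorem imported from
\cite{NRWY}.

There are two reasons why these steps can be dropped. First, the matrix with
entries $\av{w_{i}\sigma_{i}\sigma_{j}}$ has diagonal entries at least
$e^{-\beta d}$ for any data, and its off-diagonal entries are, up to sign,
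gradients that must be controlled anyway. One row of it detects the largest
error in \eqref{eq:second}, so no eigenvalue bound and no second concentration
estimate are needed. Second, the right side of \eqref{eq:tangent} is affine in
$z$ and the inequality holds for all $z$. The error therefore does not have to
be confined first to a cone or to a ball.

The argument improves the dependence on the degree but leaves the factor
$e^{6\beta d}$ as it was. The simulations in \cite{VMLC,LVMC} suggest a smaller
exponent on the models tested there. Our exponent comes from using the
worst-case bounds \eqref{eq:weight} three times in the estimate of
$\av{w_{u}s^{2}}$, and it would be interesting to know whether another choice
of $s$ does better.

\end{document}
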